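\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{problem*}{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\Kmin}{\mathcal K_{\min}}
\newcommand{\Kmax}{\mathcal K_{\max}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\inte}{int}

\title{Dissipative Hamiltonian characterization of real admissible pairs
for LMI regions, with LMIs of order less than $2n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aggarwal, Gillis and Sharma characterized the real $n\times n$
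$\Omega$-admissible matrix pairs in dissipative Hamiltonian (DH) form, for LMI
regions $\Omega$ that lie in the left half-plane and have a nonempty uniform
part. For a region of order $s$, their constraint is an LMI of order $sn$.
We show that, for $n\ge2$ and every LMI region other than $\emptyset$ and $\C$,
finitely many real LMIs of order at most $\max\{n,4\lfloor n/2\rfloor-2\}$,
with auxiliary variables, are enough, whatever $s$ is. Both assumptions on
$\Omega$ are removed. When $E$ is singular and the uniform part is empty, the
DH form receives one more term, subject to an orthogonality condition.
For each region this order is the least possible, except for vertical strips
and half-planes, where the least order is $n$. Minimality is among the DH
characterizations whose Rayleigh quotients lie in the closure of $\Omega$,
which include all convex ones that are invariant under congruence.
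\end{abstract}

\section{Introduction}

We consider descriptor systems
\[
E\dot x(t)=Ax(t)+f(t),\qquad E,A\in\R^{n,n},\quad n\ge2,
\]
and identify such a system with the pair $(E,A)$. The pair is \emph{regular}
if $\det(\lambda E-A)$ is not the zero polynomial. The zeros of this polynomial
are then its \emph{finite eigenvalues}, and the pair is \emph{impulse-free} if
their number, with multiplicity, is $\rank E$. Specifications on decay rate,
damping and frequency confine the finite eigenvalues to a region of the plane.

\begin{definition}[$\Omega$-admissibility]
Let $\Omega\subseteq\C$. A regular, impulse-free pair with no finite eigenvalue
outside $\Omega$ is called \emph{$\Omega$-admissible}. The set of these real
$n\times n$ pairs is denoted by $\mathcal S^a_\Omega$.
\end{definition}

The set $\mathcal S^a_\Omega$ is not convex, which makes the following problem
difficult.

\begin{problem*}
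Given $(E,A)$ and $\mu>0$, compute
\begin{equation}\label{eq:P}
\inf_{(\tilde E,\tilde A)\in\mathcal S^a_\Omega}
\|A-\tilde A\|_F^2+\mu\|E-\tilde E\|_F^2. \tag{$\mathcal P$}
\end{equation}
\end{problem*}

Aggarwal, Gillis and Sharma~\cite{AGS} approach \eqref{eq:P} through
dissipative Hamiltonian (DH) pairs. Their main result, recalled below as
Theorem~\ref{thm:AGS}, identifies $\mathcal S^a_\Omega$ with the set of pairs
$(TQ,(J-R)Q)$, where $Q$ is invertible and $(T,J,R)$ satisfies linear matrix
inequalities (LMIs). It applies to LMI regions in the left half-plane whose
uniform part $\Omega_u$ is nonempty, which rules out disks, ellipses, strips
and parabolic regions. If $\Omega$ is defined by $s\times s$ matrices, the main
LMI has order $sn$. In the algorithm of~\cite{AGS} for general regions, the
semidefinite programs over these constraints are the expensive step.

We have two goals: (i)~to obtain a characterization for every LMI region
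$\Omega\ne\emptyset,\C$, and (ii)~to find how small its LMIs can be. Call
$\Omega$ \emph{vertical} if $\Omega=\{z:h<\Re z<k\}$ with
$-\infty\le h<k\le\infty$, and put
\begin{equation}\label{eq:d}
d(\Omega,n)=
\begin{cases}
n&\text{if $\Omega$ is vertical or $n=3$,}\\
2n-2&\text{if $\Omega$ is not vertical and $n$ is even,}\\
2n-4&\text{if $\Omega$ is not vertical and $n\ge5$ is odd.}
\end{cases}
\end{equation}
Our main result, Theorem~\ref{thm:main}, improves on~\cite{AGS} as follows.
\begin{itemize}
\item The LMI of order $sn$ is replaced by finitely many real LMIs of order at
most $d(\Omega,n)$, with auxiliary variables. The characterization remains exact.
\item The assumptions on $\Omega$ disappear. The form $(TQ,(J-R)Q)$ is unchanged
if $\Omega_u\neq\emptyset$ or $E$ is invertible. In the remaining case $A$
receives an additional term $Z$ with $Q^\top Z=0$, and invertibility is required
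of $Q+Z$.
\item For each region, the order $d(\Omega,n)$ cannot be lowered by any DH
characterization whose Rayleigh quotients lie in $\overline\Omega$. This
condition holds in~\cite{AGS}, and it is automatic for convex constraints that
are invariant under congruence.
\end{itemize}
For open convex semialgebraic regions that are symmetric about the real axis,
and need not be LMI regions, we obtain order $4\lfloor n/2\rfloor$. These
results concern the order of the largest LMI. We do not bound the number of
LMIs in terms of $s$.

DH characterizations were obtained earlier for pairs and the left
half-plane~\cite{GMS}, and for matrices and any LMI region~\cite{CGS}. The
latter rests on the test of Chilali and Gahinet~\cite{CG}. Applied to
$AE^{-1}$ it covers invertible $E$, again with order $sn$. For the unit disk and
a prescribed rank of $E$, the Weierstrass form is used as a parametrization
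in~\cite{GKS}; our term $Z$ comes from the same form. Noferini and
Nyman~\cite{NN} use generalized Schur forms and optimize over a manifold.

We measure the size of a constraint by the semidefinite extension degree of
Averkov~\cite{Av}. Extending work of Fawzi~\cite{Fa}, he proved that it equals
$n$ for the real $n\times n$ positive semidefinite cone. Scheiderer~\cite{Sch}
proved that it is at most two for closed convex semialgebraic sets in the plane.
His theorem leads to LMIs of order $2n$. To reach \eqref{eq:d}, we refine his
construction so that it respects complex conjugation, and for odd $n$ we use
the presence of a real eigenvector.

Section~\ref{sec:prelim} contains the definitions and the result
of~\cite{AGS}. Section~\ref{sec:char} gives a sufficient condition for
$\Omega$-admissibility and then a converse. Section~\ref{sec:main} proves the
main theorem. Section~\ref{sec:special} treats the standard regions and the
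semialgebraic ones, and Section~\ref{sec:nearest} returns to \eqref{eq:P}.

\paragraph{Notation}
We write $M\succ0$ and $M\succeq0$ for positive definite and semidefinite
Hermitian matrices, $M^*$ for the conjugate transpose, and $\otimes$ for the
Kronecker product. Real and imaginary parts $\Re M$ and $\Im M$ are taken
entrywise. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and
Frobenius norms, and $e_j$ is the $j$th unit vector.

\section{Preliminaries}\label{sec:prelim}

A \emph{triple} is a list $P=(T,J,R)$ of real square matrices of the same order
with $T^\top=T$, $J^\top=-J$ and $R^\top=R$. We always write $N=J-R$. Since $N$
determines $J$ and $R$, we also speak of the triple of $(T,N)$. For real $W$,
the congruence $WPW^\top$ acts on all three matrices. A \emph{DH pair} in the
sense of~\cite{AGS} is a pair $(TQ,NQ)$ with $T\succeq0$, $R\succ0$ and $Q$
invertible. For regions that meet the right half-plane, $R$ has to be allowed
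to be indefinite. For $u\in\C^n$ let
\[
\omega_u(P)=(u^*Tu,\,-u^*Ru,\,-iu^*Ju)\in\R^3 .
\]
Thus $\omega_u(P)=(t,x,y)$ means that $u^*Tu=t$ and $u^*Nu=x+iy$.

\subsection{LMI regions and their cones}

An \emph{LMI region} of order $s$ and its \emph{uniform part} are the sets
\[
\Omega=\{z\in\C:B+Cz+C^\top\bar z\prec0\},\qquad
\Omega_u=\{z\in\C:Cz+C^\top\bar z\prec0\},
\]
where $B=B^\top$ and $C$ belong to $\R^{s,s}$. Throughout,
$\emptyset\ne\Omega\ne\C$. We work with the closed convex cone
\[
\Gamma=\{(t,x,y)\in\R^3:F(t,x,y)\succeq0\},\qquad
F(t,x,y)=-tB-x(C+C^\top)-iy(C-C^\top).
\]
It is \emph{symmetric}, by which we mean invariant under $y\mapsto-y$. Since
$\Omega\neq\emptyset$, its interior is $\{F\succ0\}$. Hence
\begin{equation}\label{eq:cone}
0\notin\inte\Gamma,\quad
\Omega=\{x+iy:(1,x,y)\in\inte\Gamma\},\quad
\Omega_u=\{x+iy:(0,x,y)\in\inte\Gamma\}.
\end{equation}
We fix $x_0\in\Omega\cap\R$ and put $c_0=(1,x_0,0)\in\inte\Gamma$.

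\begin{theorem}[{\cite[Theorem~5 and Section~5]{AGS}}]\label{thm:AGS}
Let $\Omega$ be an LMI region in the left half-plane with
$\Omega_u\ne\emptyset$. Then $(E,A)$ is $\Omega$-admissible if and only if
$(E,A)=(TQ,(J-R)Q)$ for an invertible $Q$ and a triple with $T\succeq0$,
$R\succ0$ and
\[
B\otimes T+(C-C^\top)\otimes J-(C+C^\top)\otimes R\prec0 .
\]
\end{theorem}

\subsection{DH characterizations and their size}

\begin{definition}[Size]
A set has \emph{size at most $d$} if it is an affine image of the solution set
of finitely many linear equations and real symmetric LMIs, strict or not, each
of order at most $d$.
\end{definition}

Such sets are convex. Finite intersections, finite sums, affine images and
affine preimages do not increase the size.

\begin{definition}[DH characterization]\label{def:char}
A set $\cK$ of triples of order $n$ with $T\succeq0$ is a \emph{DH
characterization} for $\Omega$ if the following hold.
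\begin{enumerate}
\item[(C1)] $(T,N)$ is $\Omega$-admissible for every triple in $\cK$.
\item[(C2)] Every $\Omega$-admissible pair with invertible $E$ equals $(TQ,NQ)$
for some triple in $\cK$ and some invertible $Q$.
\item[(C3)] For every triple in $\cK$ and every $u\in\C^n$ with $u^*Tu>0$, the
Rayleigh quotient $u^*Nu/u^*Tu$ lies in $\overline\Omega$.
\end{enumerate}
\end{definition}

The triples of Theorem~\ref{thm:AGS} satisfy (C3), as one sees by compressing
the LMI with $I_s\otimes u$. The next lemma shows that (C3) can only fail for
convex constraints that depend on a choice of coordinates.

\begin{lemma}\label{lem:auto}
Let $\cK$ be a convex set of triples with $T\succeq0$ that satisfies (C1) and
(C2). If $W\cK W^\top\subseteq\cK$ for all real invertible $W$, then $\cK$
satisfies (C3).
\end{lemma}

\begin{proof}
The closure $\overline\cK$ is a convex cone that is preserved by all real
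congruences, singular ones included. Let $P\in\cK$, let $u=f+ig$ with $f,g$
real, and let $\omega_u(P)=(t,x,y)$ with $t>0$. Let $W_1$ have first two rows
$f^\top,g^\top$, let $W_2$ have first two rows $-g^\top,f^\top$, and let their
other rows be zero. Put $W_3=\diag(0,0,I_{n-2})$. By (C2) for $(I,x_0I)$, the
set $\cK$ contains the triple $P_0$ of some $(T_0,x_0T_0)$ with $T_0\succ0$.
Then $W_1PW_1^\top+W_2PW_2^\top+W_3P_0W_3^\top\in\overline\cK$ is the triple of
\[
\left(\diag(tI_2,T'),\ \diag\left(\begin{bmatrix}x&y\\-y&x\end{bmatrix},
x_0T'\right)\right),\qquad T'\succ0 .
\]
The first matrix is invertible, so the eigenvalues depend continuously on the
pair at this point. By (C1), the eigenvalue $(x+iy)/t$ lies in
$\overline\Omega$.
\end{proof}

We also need the simplest case of positive semidefinite
completion~\cite{GJSW}.

\begin{lemma}\label{lem:free}
Let $m\ge3$, and let $\Lambda$ be a linear map on the real symmetric
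$m\times m$ matrices that does not depend on the entry $(i,j)$, where $i\ne j$.
Then $\{\Lambda(W):W\succeq0\}$ has size at most $m-1$.
\end{lemma}

\begin{proof}
Require only that the two principal submatrices obtained by deleting index $i$
or index $j$ be positive semidefinite. They are Gram matrices of two families
in $\R^m$. After an orthogonal transformation, the families agree on the common
indices. The Gram matrix of their union differs from $W$ at most in the entries
$(i,j)$ and $(j,i)$, so it has the same image under $\Lambda$.
\end{proof}

\section{DH triples and $\Omega$-admissible pairs for arbitrary LMI regions}
\label{sec:char}

In this section we only use that $\Gamma$ is a closed, convex, symmetric cone
satisfying \eqref{eq:cone}. We consider pairs of the form
\begin{equation}\label{eq:form}
E=TQ,\qquad A=(J-R)Q+Z,\qquad Q^\top Z=0,\qquad Q+Z\ \text{invertible},
\end{equation}
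with $Q,Z\in\R^{n,n}$. For $Z=0$ this is the form in Theorem~\ref{thm:AGS}.
We begin with a sufficient condition.

\begin{theorem}\label{thm:suff}
Let $P$ be a triple with $T\succeq0$ and $\omega_u(P)\in\inte\Gamma$ for all
$u\ne0$. Then every pair \eqref{eq:form} is $\Omega$-admissible. If $\Omega$
lies in the left half-plane, then $R\succ0$.
\end{theorem}

\begin{proof}
First let $Q=I$ and $Z=0$. In a suitable real orthonormal basis,
$T=\diag(T_1,0)$ with $T_1\succ0$. The corresponding block $N_{22}$ is
invertible, since a null vector would give $u\neq0$ with $\omega_u(P)=0$.
Hence $\det(\lambda T-N)$ has degree exactly $\rank T$, and $(T,N)$ is regular
and impulse-free. If $Nu=\lambda Tu$ with $u\ne0$, then
$\omega_u(P)=u^*Tu\,(1,\Re\lambda,\Im\lambda)$. By \eqref{eq:cone}, $u^*Tu>0$
and $\lambda\in\Omega$.

In general, the ranges of $Q$ and $Z$ are orthogonal complements. Let the
columns of $U_1$ and $U_2$ be orthonormal bases of them, and put
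$U=[U_1\ U_2]$ and $G=U^\top(Q+Z)$. Then
\[
U^\top(\lambda E-A)G^{-1}=
\begin{bmatrix}U_1^\top(\lambda T-N)U_1&0\\
U_2^\top(\lambda T-N)U_1&-I\end{bmatrix}.
\]
The first part applies to $U_1^\top PU_1$. Moreover,
$\rank E=\rank TU_1=\rank U_1^\top TU_1$ because $T\succeq0$. So $(E,A)$ is
$\Omega$-admissible.

If $\Omega$ lies in the left half-plane, then $x<0$ on
$\inte\Gamma\cap\{t>0\}$, and by openness on $\inte\Gamma\cap\{t\ge0\}$.
Thus $u^*Ru>0$ for $u\ne0$.
\end{proof}

For the converse, let $c=(t,x,y)\in\R^3$, let $H$ be Hermitian, and define the
triple
\[
[c,H]=(t\,\Re H,\ y\,\Im H,\ -x\,\Re H).
\]
Let $\Kmin$ be the set of finite sums of triples $[c,H]$ with $c\in\Gamma$ and
$H\succeq0$, and let
\[
\Kmax=\{P:\omega_u(P)\in\Gamma\ \text{for all }u\in\C^n\}.
\]
These are real analogues of the smallest and largest operator systems over a
cone; see~\cite{FNT}. We have $\Kmin\subseteq\Kmax$, because
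\[
\omega_u([c,H])=\tfrac12u^*Hu\,(t,x,-y)+\tfrac12u^*\bar Hu\,(t,x,y).
\]
Call $P$ \emph{strict} if $P-\varepsilon[c_0,I]\in\Kmin$ for some
$\varepsilon>0$, and hence for all smaller ones. Since
$W[c,H]W^\top=[c,WHW^\top]$, real congruences preserve $\Kmin$. Invertible ones
also preserve strictness, because then $WW^\top\succeq\kappa I$ for some
$\kappa>0$.

The next lemma uses the classical fact that a similarity can bring a matrix
arbitrarily close to a normal one, as in Hildebrandt's theorem on numerical
ranges~\cite{Hi}.

\begin{lemma}\label{lem:strict}
If a real square matrix $X$ has its spectrum in $\Omega$, then the triple of
$(T,XT)$ is strict for some $T\succ0$.
\end{lemma}

\begin{proof}
Let $Y=\sum z_kv_kv_k^*$ be the spectral decomposition of a real normal matrix
with spectrum in $\Omega$. Taking real parts shows that the triple of $(I,Y)$
is $\sum[(1,\Re z_k,-\Im z_k),v_kv_k^*]\in\Kmin$.

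By scaling the real Jordan form, $X=W(X_0+\varepsilon U)W^{-1}$ for any
$\varepsilon>0$. Here $X_0$ is real normal with the spectrum of $X$, the real
matrices $X_0$ and $U$ are fixed, and the real matrix $W$ depends on
$\varepsilon$. Choose first $\kappa\in(0,1/3)$ and then $\varepsilon$ so small
that the normal matrices
\[
Y_0=\frac{X_0-3\kappa x_0I}{1-3\kappa},\qquad
Y_\pm=x_0I+\frac{\varepsilon}{2\kappa}(U\pm U^\top)
\]
have their spectra in $\Omega$. As
$X_0+\varepsilon U=(1-3\kappa)Y_0+\kappa Y_++\kappa Y_-+\kappa x_0I$, the triple
of $(I,X_0+\varepsilon U)$ is strict. Congruence by $W$ gives the claim with
$T=WW^\top$.
\end{proof}

An admissible pair is represented by many triples, and a characterization needs
only one of them. The following condition guarantees that enough are kept.

\begin{definition}[Rich cone]
A convex cone $\cG\subseteq\Kmax$ is \emph{rich} if
\begin{itemize}
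\item $n$ is even and $\Kmin\subseteq\cG$, or
\item $n$ is odd and, for every strict $P$, every $v\in\R^n\setminus\{0\}$ and
every $c_1=(t_1,x_1,0)\in\inte\Gamma$, there is $\tau\ge0$ with
$P+\tau[c_1,vv^\top]\in\cG$.
\end{itemize}
\end{definition}

In particular, every convex cone between $\Kmin$ and $\Kmax$ is rich.

\begin{theorem}\label{thm:iff}
Let $\cG$ be rich, and let
\begin{equation}\label{eq:K}
\cK=\{P:\ T\succeq0,\ \ P-\varepsilon[c_0,I]\in\cG\
\text{for some }\varepsilon>0\}.
\end{equation}
Then $(E,A)$ is $\Omega$-admissible if and only if it has the form
\eqref{eq:form} with $(T,J,R)\in\cK$. One can take $Z=0$ if $E$ is invertible
or $\Omega_u\neq\emptyset$. The set $\cK$ is a DH characterization, and
$R\succ0$ on $\cK$ if $\Omega$ lies in the left half-plane.
\end{theorem}

\begin{proof}
For $P\in\cK$ and $u\ne0$ we have
$\omega_u(P)\in\Gamma+\varepsilon\|u\|^2c_0\subseteq\inte\Gamma$. This gives
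(C3), and Theorem~\ref{thm:suff} gives (C1), the ``if'' part and the claim
on $R$.

Conversely, let $(E,A)$ be $\Omega$-admissible and $r=\rank E$. By the
Weierstrass form,
\[
E=W\diag(I_r,0)V,\qquad A=W\diag(X,I_{n-r})V,
\]
with $W,V$ real invertible and $X$ real with spectrum in $\Omega$. If
$\Omega_u\ne\emptyset$, symmetry and convexity give a point
$c_\infty=(t_\infty,x_\infty,0)\in\inte\Gamma$ with $t_\infty=0$, and then
$x_\infty\neq0$. Otherwise put $c_\infty=(t_\infty,x_\infty,0)=c_0$. Consider
the triples given by
\begin{equation}\label{eq:family}
T=W\diag(T_1,t_\infty T_2)W^\top,\quad
N=W\diag(XT_1,x_\infty T_2)W^\top,\quad T_1\succ0,\ T_2\succ0 .
\end{equation}
Each of them represents $(E,A)$. If $t_\infty=0$, take
$Q=W^{-\top}\diag(T_1^{-1},(x_\infty T_2)^{-1})V$ and $Z=0$. Otherwise take
$Q=W^{-\top}\diag(T_1^{-1},0)V$ and $Z=W\diag(0,I_{n-r})V$. In the second case
$Q^\top Z=0$, and $Q$ and $Z$ have no common null vector, so $Q+Z$ is
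invertible. Also $Z=0$ if $r=n$.

It remains to find one triple \eqref{eq:family} in $\cK$. Take $T_1$ from
Lemma~\ref{lem:strict} and $T_2=I$. The resulting triple $P$ is strict, since
$c_\infty-\varepsilon c_0\in\Gamma$ for small $\varepsilon$. So
$P-\varepsilon[c_0,I]$ is still strict for some $\varepsilon>0$. If $n$ is even,
then $P\in\cK$.

Let $n$ be odd. If $r<n$, put $v=We_n$ and $c_1=c_\infty$. If $r=n$, then
$Xv_1=x_1v_1$ for some real $x_1$ and real $v_1\ne0$; put $v=Wv_1$ and
$c_1=(1,x_1,0)$. By richness, $P+\tau[c_1,vv^\top]\in\cK$ for some $\tau\ge0$.
This triple again has the form \eqref{eq:family}. In the first case the last
diagonal entry of $T_2$ grows by $\tau$, and in the second $T_1$ becomes
$T_1+\tau v_1v_1^\top$.
\end{proof}

\section{DH characterizations of least size}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $n\ge2$, let $\Omega\ne\emptyset,\C$ be an LMI region of any order, and let
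$d(\Omega,n)$ be given by \eqref{eq:d}.
\begin{enumerate}
\item[(a)] There is a DH characterization $\cK$ of size at most $d(\Omega,n)$
such that $(E,A)\in(\R^{n,n})^2$ is $\Omega$-admissible if and only if it has
the form \eqref{eq:form} with $(T,J,R)\in\cK$. One can take $Z=0$ if $E$ is
invertible or $\Omega_u\ne\emptyset$. If $\Omega$ lies in the left half-plane,
then $R\succ0$ on $\cK$.
\item[(b)] No DH characterization for $\Omega$, in the sense of
Definition~\ref{def:char}, has size less than $d(\Omega,n)$.
\end{enumerate}
\end{theorem}

Under the hypotheses of Theorem~\ref{thm:AGS}, part (a) is thus the same
characterization by DH pairs, with the LMI of order $sn$ replaced by smaller
ones. We first describe $\Gamma$ by second-order cones. We then turn this
description into a rich cone, and finally prove (b).

\subsection{Second-order cone descriptions that respect conjugation}

Let $\mathcal L=\{(p,q,\eta)\in\R^3:p\ge0,\ q\ge0,\ \eta^2\le pq\}$.

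\begin{definition}[Parity description]
A \emph{parity description} of a cone in $\R^3$ consists of linear subspaces
$L_+\subseteq\R^{2+2m}$ and $L_-\subseteq\R^{1+m}$ such that $(t,x,y)$ belongs
to the cone if and only if there are $p,q,\eta\in\R^m$ with
\[
(t,x,p,q)\in L_+,\qquad (y,\eta)\in L_-,\qquad
(p_j,q_j,\eta_j)\in\mathcal L\quad(j=1,\dots,m).
\]
\end{definition}

The point is that no equation links $(t,x,p,q)$ with $(y,\eta)$. The first
group will be replaced by symmetric matrices and the second by skew-symmetric
ones.

Cones with a parity description are convex and symmetric. They are closed under
finite sums, finite intersections and invertible linear changes of $(t,x)$.
They include the half-spaces $\alpha t+\beta x\ge0$. They also include the
cones $\{(pt_1,px_1,\eta y_1):|\eta|\le p\}$ generated by two points
$(t_1,x_1,\pm y_1)$, and therefore all symmetric polyhedral cones.

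\begin{proposition}\label{prop:parity}
The cone $\Gamma$ of an LMI region has a parity description.
\end{proposition}

The proof needs two lemmas. The first says that the curvature of the boundary
cannot vanish on a curved piece, even at its ends.

\begin{lemma}\label{lem:arc}
Let $z_0\in\partial\Gamma$, and let $z_0,z_1,c_0$ be a basis of $\R^3$. There
is a convex function $\varphi$ on $\R$ with $\varphi(0)=0$ such that
$z_0+\sigma z_1+\gamma c_0\in\Gamma$ if and only if $\gamma\ge\varphi(\sigma)$.
On some interval $[0,\delta]$, $\varphi$ agrees with an algebraic function that
is analytic at $0$. This function is linear or has a positive second derivative
at $0$.
\end{lemma}

\begin{proof}
After a congruence, $F(c_0)=I$, and
$\varphi(\sigma)=-\lambda_{\min}(F(z_0)+\sigma F(z_1))$. By Rellich's theorem,
a Hermitian matrix that is analytic in a real parameter has analytic
eigenvalues and orthonormal eigenvectors~\cite[Chapter~II, \S6]{Ka}. One of
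these eigenvalues is the smallest on some $[0,\delta]$. From now on $\varphi$
denotes its negative, which is analytic and algebraic, and $\xi(\sigma)$ is the
corresponding unit eigenvector. Convexity gives $\varphi''(0)\ge0$.

Suppose that $\varphi''(0)=0$, so that
$\psi(\sigma)=\varphi(\sigma)-\varphi'(0)\sigma=O(\sigma^3)$. On $[0,\delta]$,
\[
M(\sigma):=F(z_0+\sigma z_1+\varphi(\sigma)c_0)
=M_0+\sigma M_1+\psi(\sigma)I\succeq0,\qquad M(\sigma)\xi(\sigma)=0 .
\]
With $\xi_0=\xi(0)$ we get $M_0\xi_0=0$ and, by differentiating,
$\xi_0^*M_1\xi_0=0$. Hence
\[
\|M(\sigma)\xi_0\|^2\le\|M(\sigma)\|\,\xi_0^*M(\sigma)\xi_0=O(\sigma^3),
\]
which forces $M_1\xi_0=0$. Then
$0=\xi(\sigma)^*M(\sigma)\xi_0=\psi(\sigma)\,\xi(\sigma)^*\xi_0$, so $\psi$
vanishes near $0$.
\end{proof}

Let $\cR$ be the ring of germs at $(0,0)$ of finite sums
$\sum a_i(\sigma)b_i(w)$, with $a_i,b_i$ real analytic at $0$. The second lemma
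is a version of~\cite[Proposition~3.5 and Theorem~4.5]{Sch} for points of
nonzero curvature. We prove it because we need all factors to be analytic.

\begin{lemma}\label{lem:sos}
\begin{enumerate}
\item[(i)] Every $h\in\cR$ with $h(0,0)>0$ is a finite sum of products
$a(\sigma)b(w)$ of analytic functions with $a(0)>0$ and $b(0)>0$.
\item[(ii)] Let $\varphi$ be algebraic and analytic at $0$, with
$\varphi''(0)>0$. Then, near $(0,0)$,
\begin{equation}\label{eq:D}
D(\sigma,w):=\varphi(\sigma)-\varphi(w)-\varphi'(w)(\sigma-w)
=\sum_j\alpha_j(\sigma)\beta_j(w)\big(\rho_j(\sigma)-\rho_j(w)\big)^2
\end{equation}
for finitely many analytic functions with $\alpha_j(0)>0$, $\beta_j(0)>0$ and
$\rho_j(0)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $h=h(0,0)+a_0(\sigma)+b_0(w)+\sum_{i=1}^ka_i(\sigma)b_i(w)$, where all
$a_i,b_i$ vanish at $0$. Choose $\varepsilon>0$ with
$2\kappa:=h(0,0)-k\varepsilon^2>0$. Then
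\[
h=\sum_{i=1}^k(\varepsilon+a_i)(\varepsilon+b_i)
+\Big(\kappa+a_0-\varepsilon\sum_{i=1}^ka_i\Big)
+\Big(\kappa+b_0-\varepsilon\sum_{i=1}^kb_i\Big).
\]

(ii) We first pass to a smooth plane curve. Let $f(\sigma,Y)\ne0$ be a real
polynomial of least degree in $Y$ with $f(\sigma,\varphi(\sigma))\equiv0$. Then
$f_Y(\sigma,\varphi(\sigma))$ vanishes at $0$ to some finite order $r\geq0$. Let
$\pi$ be the Taylor polynomial of $\varphi$ of degree $r+1$, and put
$\Phi(\sigma,\Theta)=\pi(\sigma)+\sigma^{r+1}\Theta$. Then
$\varphi(\sigma)=\Phi(\gamma(\sigma))$, where
$\gamma(\sigma)=(\sigma,\theta(\sigma))$ is analytic and $\gamma(0)=0$. We have
\[
f(\sigma,\Phi)=f(\sigma,\pi)+f_Y(\sigma,\pi)\sigma^{r+1}\Theta
+\sigma^{2r+2}\cdot(\text{a polynomial}).
\]
Here $f_Y(\sigma,\pi)$ has order exactly $r$, and substituting
$\Theta=\theta(\sigma)$ shows that $f(\sigma,\pi)=O(\sigma^{2r+1})$. So
$\chi=\sigma^{-2r-1}f(\sigma,\Phi)$ is a polynomial with
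$\chi\circ\gamma\equiv0$ and $\chi_\Theta(0)\neq0$.

For a constant $\kappa$, consider the polynomial in $(\sigma,\Theta)$
\[
\Psi_w=\Phi-\varphi(w)-\varphi'(w)(\sigma-w)
-\frac{\Phi_\Theta(\gamma(w))}{\chi_\Theta(\gamma(w))}\,\chi+\kappa\chi^2 .
\]
Its coefficients are analytic in $w$, and $\Psi_w(\gamma(\sigma))=D(\sigma,w)$.
At $\gamma(w)$, its value, its derivative in $\Theta$ and its derivative along
$\gamma'(w)$ vanish. Hence its gradient vanishes there. The Hessian of $\Psi_0$
at $0$ is $H_0+2\kappa\nabla\chi(0)\nabla\chi(0)^\top$, where $H_0$ does not
depend on $\kappa$ and $\gamma'(0)^\top H_0\gamma'(0)=\varphi''(0)>0$. Since
$\gamma'(0)$ spans $\nabla\chi(0)^\perp$, we can fix $\kappa$ so large that
this Hessian is positive definite.

With $\Delta=\gamma(\sigma)-\gamma(w)$, Taylor's formula gives
\[
D=\Delta^\top H\Delta,\qquad
H(\sigma,w)=\int_0^1(1-\nu)\,\nabla^2\Psi_w(\gamma(w)+\nu\Delta)\,d\nu .
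\]
The entries of $H$ are polynomials in $\gamma(\sigma)$ with coefficients
analytic in $w$, so they lie in $\cR$. Also $H(0,0)\succ0$. Choose
$g_1,g_2,g_3\in\R^2$ such that the $g_jg_j^\top$ form a basis of the symmetric
$2\times2$ matrices and sum to $H(0,0)$; a linear image of three equiangular
vectors will do. Then $H=\sum\lambda_jg_jg_j^\top$ with $\lambda_j\in\cR$ and
$\lambda_j(0,0)=1$. Put $\rho_j=g_j^\top\gamma$ and apply (i) to
each~$\lambda_j$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:parity}]
\emph{Step 1: reduction to a short arc.}
If $\Gamma\subseteq\R^3$ contains a line, it is polyhedral and we are done.
Otherwise some linear functional is positive on $\Gamma\setminus\{0\}$, and by
symmetry it can be chosen independent of $y$. After a change of $(t,x)$, this
functional is $t$. The section of $\Gamma$ at $t=1$ is then
\[
\{(x,y):x_-\le x\le x_+,\ |y|\le g(x)\},
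\]
with $g$ concave, continuous and positive on $(x_-,x_+)$. For an interval
$\mathcal I=[x_1,x_2]\subseteq[x_-,x_+]$ with $x_1<x_2$, put
$\mathcal W_{\mathcal I}=\{(t,x,y):x_1t\le x\le x_2t\}$.

Fix $x_*\in[x_-,x_+]$ and a side of $x_*$ that meets $(x_-,x_+)$. It suffices
to find an interval $\mathcal I$ on that side, with endpoint $x_*$, such that
$\Gamma\cap\mathcal W_{\mathcal I}$ has a parity description. Indeed, finitely
many such intervals cover $[x_-,x_+]$ by compactness, and $\Gamma$ is the sum
of the corresponding cones.

Apply Lemma~\ref{lem:arc} at $z_0=(1,x_*,g(x_*))$. Choose the sign of $z_1$ so
that, for small $\sigma\ge0$, the rays through
\[
z(\sigma)=z_0+\sigma z_1+\varphi(\sigma)c_0=(t(\sigma),x(\sigma),y(\sigma))
\]
trace the graph of $g$ on the given side. If $\varphi$ is linear on
$[0,\delta]$, then $\Gamma\cap\mathcal W_{\mathcal I}$ is polyhedral for a short
$\mathcal I$. So let $\varphi$ be the analytic function of the lemma, and assume
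that $\varphi''(0)>0$.

\emph{Step 2: the tangent planes.}
Define linear functionals $\ell_w$ on $\R^3$ by
\[
\ell_w(z_0)=w\varphi'(w)-\varphi(w),\qquad \ell_w(z_1)=-\varphi'(w),\qquad
\ell_w(c_0)=1 .
\]
Then $\ell_w(z(\sigma))=D(\sigma,w)$. For small $w\ge0$, convexity of $\varphi$
shows that $\ell_w\ge0$ on $\Gamma$ near $z(w)$, hence on all of $\Gamma$. Write
\[
\ell_w(t,x,y)=\ell^+_w(t,x)-\vartheta(w)y .
\]
For small $w>0$ we have $y(w)>0$ and $(t(w),x(w),0)\in\inte\Gamma$. The value
of $\ell_w$ at this point is $\vartheta(w)y(w)$, so $\vartheta(w)>0$.

The analytic functions $y$ and $\vartheta$ have at most simple zeros at $0$.
To see this, note that $\ker\ell_0$ is spanned by $z_0$ and $z'(0)$. If
$y(0)=y'(0)=0$, this kernel is the plane $y=0$. That is impossible, as this
plane meets $\inte\Gamma$. If $\vartheta(0)=0$, then $e_3\in\ker\ell_0$, so
$z'(0)=\kappa z_0+\kappa'e_3$ for some scalars $\kappa,\kappa'$. Apply
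$\partial_w\ell_w|_{w=0}$ to this equation. Since $D_w(0,0)=0$ and
$D_{\sigma w}(0,0)=-\varphi''(0)$, we obtain
$\varphi''(0)=\kappa'\vartheta'(0)$. Thus $\vartheta'(0)\ne0$, and
\begin{equation}\label{eq:tip}
\varphi''(0)=y'(0)\vartheta'(0)\qquad\text{if }y(0)=\vartheta(0)=0 .
\end{equation}

\emph{Step 3: separating the two parts of $\ell_w$.}
Start from \eqref{eq:D}. For a constant $M>0$, put $k_j=M\rho_j'(0)$ and
\[
a_j=\sqrt{\alpha_j}\,\rho_j,\quad b_j=\sqrt{\alpha_j}\,(1-k_j\rho_j),\quad
\tilde a_j=\sqrt{\beta_j}\,(1-k_j\rho_j),\quad
\tilde b_j=\sqrt{\beta_j}\,\rho_j .
\]
Let $U_j=a_j(\sigma)\tilde a_j(w)$ and $V_j=b_j(\sigma)\tilde b_j(w)$. Then
$D=\sum(U_j-V_j)^2$ for every $M$. We claim that, for suitable $M$ and $\delta$,
\[
h(\sigma,w)=y(\sigma)\vartheta(w)-2\sum_jU_jV_j
\]
is a finite sum of products $\mu_l(\sigma)\nu_l(w)$ of functions that are
nonnegative on $[0,\delta]$.

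Let $\iota,\iota'\in\{0,1\}$ be the orders of vanishing of $y$ and $\vartheta$
at $0$. Their leading coefficients are positive by Step~2. Each $U_jV_j$ is
divisible by $\sigma w$ in $\cR$, so $h=\sigma^\iota w^{\iota'}\tilde h$ with
$\tilde h\in\cR$. If $\iota+\iota'\le1$, then $\tilde h(0,0)>0$, and
Lemma~\ref{lem:sos}(i) proves the claim.

Let $\iota=\iota'=1$. Differentiating \eqref{eq:D} twice in $\sigma$ gives
$\varphi''(0)=2\sum\alpha_j(0)\beta_j(0)\rho_j'(0)^2$. Together with
\eqref{eq:tip}, this shows that $\tilde h(0,0)=0$. Each of the two partial
derivatives of $\tilde h$ at $(0,0)$ equals a number independent of $M$ plus
\[
2M\sum_j\alpha_j(0)\beta_j(0)\rho_j'(0)^4 .
\]
Some $\rho_j'(0)$ is nonzero, so both derivatives are positive for large $M$.
Then $\tilde h=\sigma h_1+wh_2$, where
$h_1=(\tilde h(\sigma,w)-\tilde h(0,w))/\sigma$ and $h_2=\tilde h(0,w)/w$ lie
in $\cR$ and are positive at $(0,0)$. Lemma~\ref{lem:sos}(i) again proves the
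claim.

For each product $\mu_l\nu_l$, append a term with $a_l=b_l=\sqrt{\mu_l/2}$ and
$\tilde a_l=\tilde b_l=\sqrt{\nu_l}$. This does not change $\sum(U_j-V_j)^2$.
With the enlarged family we have, on $[0,\delta]^2$,
\begin{equation}\label{eq:fact}
\vartheta(w)y(\sigma)=2\sum_jU_jV_j,\qquad
\ell_w^+(t(\sigma),x(\sigma))=D+\vartheta(w)y(\sigma)=\sum_j(U_j^2+V_j^2).
\end{equation}

\emph{Step 4: the description.}
We pass from this factorization to a lift, as in~\cite{GPT}. Let $\mathcal S$
be the set of $(t,x,y)$ for which there are $(p_j,q_j,\eta_j)\in\mathcal L$
with
\[
\ell_w^+(t,x)=\sum_j\big(p_j\tilde a_j(w)^2+q_j\tilde b_j(w)^2\big),\qquad
\vartheta(w)y=2\sum_j\eta_j\tilde a_j(w)\tilde b_j(w)
\]
for all $w\in[0,\delta]$. These equations define subspaces $L_+$ and $L_-$, so
$\mathcal S$ has a parity description. By \eqref{eq:fact}, the choice
$(p_j,q_j,\eta_j)=(a_j^2,b_j^2,a_jb_j)(\sigma)$ shows that
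$z(\sigma)\in\mathcal S$ for $\sigma\in[0,\delta]$. Subtracting the two
equations shows that $\ell_w\ge0$ on $\mathcal S$.

Let $\mathcal I=\{x(\sigma)/t(\sigma):0\le\sigma\le\delta\}$. The cone
$\Gamma\cap\mathcal W_{\mathcal I}$ is generated by the points $z(\sigma)$ and
their mirror images, so it lies in $\mathcal S\cap\mathcal W_{\mathcal I}$.
Conversely, let $(1,x,y)\in\mathcal S$ with $x$ interior to $\mathcal I$. Then
$x=x(w)/t(w)$ for some $w\in(0,\delta]$. From $\ell_w(1,x,\pm y)\ge0$,
$\ell_w(1,x,g(x))=0$ and $\vartheta(w)>0$ we get $|y|\le g(x)$. Positive
multiples of such points are dense in the convex cone
$\mathcal S\cap\mathcal W_{\mathcal I}$, and $\Gamma$ is closed. Hence
$\Gamma\cap\mathcal W_{\mathcal I}=\mathcal S\cap\mathcal W_{\mathcal I}$,
which has a parity description.
\end{proof}

\subsection{Rich cones of small size}

We first construct a matrix version of $\mathcal L$.

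\begin{lemma}\label{lem:D}
For $n\ge2$ there is a convex cone $\mathcal D_n$ of size at most $2n-2$,
consisting of lists $(Y,Y',K)$ of real $n\times n$ matrices with $Y,Y'$
symmetric and $K$ skew-symmetric, such that:
\begin{enumerate}
\item[(i)] $(u^*Yu,\,u^*Y'u,\,-iu^*Ku)\in\mathcal L$ for all
$(Y,Y',K)\in\mathcal D_n$ and $u\in\C^n$;
\item[(ii)] $(p\,\Re H,\,q\,\Re H,\,\eta\,\Im H)\in\mathcal D_n$ for all
$(p,q,\eta)\in\mathcal L$ and Hermitian $H\succeq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a real symmetric $2n\times2n$ matrix $W$ with $n\times n$ blocks $W_{ij}$,
put $\Lambda(W)=(W_{11},W_{22},(W_{12}-W_{12}^\top)/2)$. Let
\[
\mathcal D_n=\{\Lambda(W)+\Lambda(W'):\ W\succeq0,\ W'\succeq0,\
We_{n+1}=0,\ W'e_1=0\}.
\]
Without their zero row and column, $W$ and $W'$ have order $2n-1$. The indices
$n$ and $2n$ remain in both, and $\Lambda$ does not depend on the entry
$(n,2n)$. Lemma~\ref{lem:free} gives size at most $2n-2$.

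For $W\succeq0$ we have $|u^*W_{12}u|^2\le(u^*W_{11}u)(u^*W_{22}u)$. Also
$-iu^*(W_{12}-W_{12}^\top)u/2=\Im(u^*W_{12}u)$. As $\mathcal L$ is a convex
cone, (i) follows.

For (ii), by additivity we may take $(p,q,\eta)=(a^2,b^2,ab)$ and $H=vv^*$.
After multiplying $v$ by a unimodular number, $v=f+ig$ with $f,g$ real and
$g_1=0$. Then $\Re H=ff^\top+gg^\top$ and $\Im H=gf^\top-fg^\top$. Take
\[
W=\begin{bmatrix}af\\-bg\end{bmatrix}\begin{bmatrix}af\\-bg\end{bmatrix}^\top,
\qquad
W'=\begin{bmatrix}ag\\bf\end{bmatrix}\begin{bmatrix}ag\\bf\end{bmatrix}^\top.
\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:even}
For every LMI region and every $n\ge2$, there is a convex cone $\cG$ of size at
most $2n-2$ with $\Kmin\subseteq\cG\subseteq\Kmax$.
\end{proposition}

\begin{proof}
Take a parity description $L_+,L_-$ of $\Gamma$. Let $\cG$ be the set of
triples for which there are $(Y_j,Y_j',K_j)\in\mathcal D_n$, $j=1,\dots,m$,
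such that, entry by entry,
\[
(T,-R,Y_1,\dots,Y_m,Y'_1,\dots,Y'_m)\in L_+,\qquad (J,K_1,\dots,K_m)\in L_- .
\]
The maps $Y\mapsto u^*Yu$ on symmetric matrices and $K\mapsto-iu^*Ku$ on
skew-symmetric matrices are real linear combinations of entries. They therefore
preserve these relations, and Lemma~\ref{lem:D}(i) gives
$\omega_u(P)\in\Gamma$ for $P\in\cG$. If $c\in\Gamma$ has auxiliary variables
$p,q,\eta$ and $H\succeq0$, then the lists $(p_j\Re H,q_j\Re H,\eta_j\Im H)$
show that $[c,H]\in\cG$.
\end{proof}

For odd $n$, the freedom to add a large term along a real vector saves one
dimension.

\begin{proposition}\label{prop:odd}
Let $n\ge3$ be odd. Suppose that, for triples of order $n-1$, a convex cone
$\cG'$ between $\Kmin$ and $\Kmax$ has size at most $d'$. Then there is a rich
cone of triples of order $n$ that has size at most $\max\{d',n\}$.
\end{proposition}

\begin{proof}
Fix $c_2=(1,x_0,y_0)\in\Gamma$ with $y_0>0$. We use three kinds of subcones of
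$\Kmax$.
\begin{itemize}
\item $\cG_k$, for $k=1,\dots,n$, is $\cG'$ with a zero row and column inserted
in position $k$. It has size at most $d'$.
\item $\cG_0$ consists of the finite sums of triples $[c,Y]$ with
$c\in\Gamma\cap\{y=0\}$ and $Y\succeq0$ real. The planar cone
$\Gamma\cap\{y=0\}$ is finitely generated, so $\cG_0$ has size at most $n$.
\item $\mathcal H_j$, for $j=1,\dots,n$, consists of the triples
$[c_2,G_jWG_j^*]$, where $G_j=[I\ \ ie_j]$ and $W\succeq0$ is real of order
$n+1$. The matrix $G_jWG_j^*$ does not depend on the entry $(j,n+1)$ of $W$.
By Lemma~\ref{lem:free}, $\mathcal H_j$ has size at most $n$.
\end{itemize}
We show that the sum $\cG$ of all these cones is rich.

Let $P$ be strict, $v\ne0$ real, and $c_1=(t_1,x_1,0)\in\inte\Gamma$. Since
$c_0-\kappa c_1\in\Gamma$ for small $\kappa>0$, there is $\varepsilon>0$ with
$P'=P-\varepsilon[c_1,I]\in\Kmin$. Choose $k$ with $v_k\ne0$, and put
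$\Pi=I-ve_k^\top/v_k$. Row $k$ of $\Pi$ is zero, so $\Pi P'\Pi^\top\in\cG_k$.
With $Y=\varepsilon I+\tau vv^\top$, expansion gives
\[
P+\tau[c_1,vv^\top]-\Pi P'\Pi^\top
=[c_1,Y]+(av^\top+va^\top,\ hv^\top-vh^\top,\ bv^\top+vb^\top)
\]
for real vectors $a,h,b$ that do not depend on $\tau$.

For $\sigma>0$, put $u_j=h_jv/(y_0\sigma)+i\sigma e_j$ and $H=\sum_ju_ju_j^*$.
Then $[c_2,H]\in\sum_j\mathcal H_j$, and
\[
y_0\,\Im H=hv^\top-vh^\top,\qquad
\Re H=\sigma^2I+\frac{\|h\|^2}{y_0^2\sigma^2}\,vv^\top .
\]
After subtracting $[c_2,H]$ as well, we are left with
$P''=(t_1Y+\Delta_1,\ 0,\ -x_1Y-\Delta_2)$, where
\[
\Delta_1=-\sigma^2I+a_1v^\top+va_1^\top,\qquad
\Delta_2=-x_0\sigma^2I+a_2v^\top+va_2^\top .
\]
The vectors $a_1,a_2$ depend on $\sigma$ but not on $\tau$.

Fix $\delta>0$ with $c_1\pm\delta e_1\in\Gamma$ and
$c_1\pm\delta e_2\in\Gamma$. Choose $\sigma$ with
$\sigma^2\max\{1,|x_0|\}\le\delta\varepsilon/4$. Then choose $\tau$ so large
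that
\[
\pm(a_lv^\top+va_l^\top)\preceq\tfrac14\delta\varepsilon I
+\tfrac12\delta\tau vv^\top\qquad(l=1,2).
\]
Now $\pm\Delta_l\preceq\delta Y/2$, and therefore
\[
P''=\sum_{l=1}^2\sum_{\pm}
\Big[c_1\pm\delta e_l,\ \frac Y4\pm\frac{\Delta_l}{2\delta}\Big]\in\cG_0 .
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We have $d(\Omega,n)\ge n$. By Theorem~\ref{thm:iff} and \eqref{eq:K}, it
suffices to find a rich cone of size at most $d(\Omega,n)$. If $\Omega$ is
vertical, then $F(1,x_0,y)\succ0$ for all $y$, so $C=C^\top$. Hence $\Gamma$ is
defined by finitely many inequalities $\alpha t+\beta x\ge0$. The rich cone
$\Kmax$ is then defined by the LMIs $\alpha T-\beta R\succeq0$ of order $n$.
For the other regions, use Proposition~\ref{prop:even} if $n$ is even. If $n$
is odd, use it in order $n-1$ and apply Proposition~\ref{prop:odd}. This gives
size at most $\max\{2n-4,n\}$.
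\end{proof}

\subsection{The lower bound}

For $\F=\R$, the next lemma is essentially Averkov's theorem~\cite{Av}. We give
one proof for both fields. The LMIs are real in both cases.

\begin{lemma}\label{lem:lower}
Let $\F\in\{\R,\C\}$, $k=\dim_\R\F$ and $n\ge2$. Let $\mathcal H$ be a set of
positive semidefinite matrices in $\F^{n,n}$ that has size at most $d$, where
$d\ge1$. Suppose that, for all $v$ in a dense subset of $\F^n$, the matrix
$vv^*$ is a limit of positive multiples of elements of $\mathcal H$. Then
$d\ge k(n-2)+2$.
\end{lemma}

\begin{proof}
Write $\mathcal H=\pi(\mathcal S)$, with $\pi$ affine and $\mathcal S$ defined
by LMIs $L_j$ of order at most $d$. Making all LMIs nonstrict replaces
$\mathcal S$ by its closure and preserves the hypotheses. Restrict the variable
$\xi$ to the affine hull of $\mathcal S$, and compress each $L_j$ to its range
at a relative interior point of $\mathcal S$. This leaves $\mathcal S$
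unchanged and makes the LMIs strictly feasible. Append the constant $1\times1$
block $L_0=1$.

For $w\in\F^{n-1}$ put $u(w)=(1,w)\in\F^n$. The affine function
$\xi\mapsto u(w)^*\pi(\xi)u(w)$ is nonnegative on $\mathcal S$. By semidefinite
duality under strict feasibility, it equals
$\sum_j\operatorname{tr}(B_jL_j(\xi))$ for some $B_j\succeq0$. Factoring the
$B_j$ gives
\begin{equation}\label{eq:dual}
u(w)^*\pi(\xi)u(w)=\sum_{l=1}^mb_l(w)^\top L_{j(l)}(\xi)\,b_l(w)
\quad\text{for all }\xi,
\end{equation}
where the $b_l(w)$ are real vectors of length at most $d$, and $m$ and $j(l)$
do not depend on $w$. Condition \eqref{eq:dual} is semialgebraic in
$(w,b_1,\dots,b_m)$. So the $b_l$ can be chosen as semialgebraic functions of
$w$, and they are then smooth on a nonempty open set
$\mathcal U$; see~\cite{BCR}.

Shrink $\mathcal U$ and discard the $b_l$ that vanish on it. We may assume that
each remaining $b_l$ has a coordinate without zeros in $\mathcal U$. Let
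$\hat b_l$ be $b_l$ divided by that coordinate. After shrinking again, each
$\hat b_l$ has a derivative of constant rank on $\mathcal U$, and this rank is
at most $d-1$.

Suppose that $d\le k(n-2)+1$, and fix $w_0\in\mathcal U$. The real dimension of
$\mathcal U$ is $k(n-1)$. Hence the derivative of each $\hat b_l$ at $w_0$ has
a kernel of real dimension at least $k$. A generic $\F$-linear functional
$a\neq0$ on $\F^{n-1}$ maps each of these kernels onto $\F$. For $\F=\R$ this
is clear. For $\F=\C$ and $\R$-independent vectors $p,q$, it holds because
$\Im\big(a(p)\overline{a(q)}\big)$ is a nonzero polynomial in the real
coordinates of $a$.

By the constant rank theorem, near $w_0$ the map $\hat b_l$ has the same level
sets as a submersion $\psi_l$. By the choice of $a$, the map $(\psi_l,a)$ is
also a submersion at $w_0$. Consequently, for every $w$ close to $w_0$, there
are $w_l\in\mathcal U$ with
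\[
\hat b_l(w_l)=\hat b_l(w),\qquad a(w_l-w_0)=0 .
\]
Fix such a $w$ with $a(w-w_0)\ne0$. Then $b_l(w)=\kappa_lb_l(w_l)$ with
$\kappa_l$ real. All terms in \eqref{eq:dual} are nonnegative on $\mathcal S$,
so
\[
u(w)^*Hu(w)\le\sum_l\kappa_l^2\,u(w_l)^*Hu(w_l)
\qquad\text{for all }H\in\mathcal H .
\]
By homogeneity and continuity, this holds for $H=vv^*$ and every $v\in\F^n$.
Choose $v$ with $v^*u(w')=a(w'-w_0)$ for all $w'$. The left side is positive
and the right side is zero, a contradiction.
\end{proof}

It remains to show that matrices with long Jordan chains force a DH
characterization to approach all the required rank-one matrices.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\cK$ be a DH characterization of size at most $d$. Take
$z\in\partial\Omega$. If $\Omega$ is not vertical, some vertical line through
$\Omega\cap\R$ leaves $\Omega$, and we choose $z$ with $\Re z\in\Omega$. Take
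$\nu\in\C$ with $\Re(\nu(z-\zeta))>0$ for all $\zeta\in\Omega$, and put
\[
H(T,N)=\nu(zT-N)+\bar\nu(\bar zT-N^\top).
\]
We use two properties of $\cK$.
\begin{enumerate}
\item[(P1)] For every real $X$ with spectrum in $\Omega$, the set $\cK$
contains the triple of $(T,XT)$ for some $T\succ0$.
\item[(P2)] $T\succeq0$ and $H(T,N)\succeq0$ on $\cK$.
\end{enumerate}
Property (P1) is (C2) for $(I,X)$. Property (P2) follows from (C3) when
$T\succ0$, and such triples are dense in $\cK$ by (P1) and convexity.

We also use the following observation. If $T\succeq0$ and $GT+TG^*\preceq0$,
then $e^{\sigma G}Te^{\sigma G^*}$ is nonincreasing in $\sigma$. Hence
\begin{equation}\label{eq:bounded}
\sup_{\sigma\ge0}\|e^{\sigma G}f\|<\infty
\qquad\text{for every $f$ in the range of $T$.}
\end{equation}

\emph{The bound $d\ge n$.} Let $v\in\R^n\setminus\{0\}$, and let $U$ be real
nilpotent with kernel spanned by $v$. By (P1), each $X_L=x_0I+LU$ with $L>0$
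has a matrix $T_L$. Along a sequence $L\to\infty$, we have
$T_L/\|T_L\|\to T\ne0$. Dividing $H(T_L,X_LT_L)\succeq0$ by $L\|T_L\|$ gives,
in the limit, $GT+TG^*\preceq0$ with $G=\nu U$. Since $e^{\sigma G}f$ is a
polynomial in $\sigma$, \eqref{eq:bounded} forces $UT=0$. So $T$ is a positive
multiple of $vv^\top$. Lemma~\ref{lem:lower}, with $\F=\R$ and the set of first
components of $\cK$, gives $d\ge n$.

\emph{The bound $d\ge2n-2$ for even $n$ and nonvertical $\Omega$.} Here
$z\notin\R$, and
\[
\kappa:=\Re(\nu(z-\bar z))=2\Re(\nu(z-\Re z))>0 .
\]
Let $v\in\C^n$ be such that $v$ and $\bar v$ are independent. Such vectors are
dense. Choose a real $X$ with $Xv=zv$ that has one Jordan block of order $n/2$
at $z$ and one at $\bar z$. For $0<\varepsilon<1$, the matrix
$(1-\varepsilon)X+\varepsilon x_0I$ has its spectrum in $\Omega$. Apply (P1),
normalize, and let $\varepsilon\to0$ along a sequence. We obtain a real
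$T\succeq0$, $T\ne0$, such that $H_*=H(T,XT)$ is a limit of positive multiples
of elements of $H(\cK)$. In particular,
$GT+TG^*=-H_*\preceq0$ for $G=\nu(X-zI)$.

By \eqref{eq:bounded}, the component of each column of $T$ in the generalized
eigenspace of $z$ is a multiple of $v$. The columns are real, so their other
component is a multiple of $\bar v$. Thus
$T=[v\ \bar v]\,\Sigma\,[v\ \bar v]^*$ with $\Sigma\succeq0$ and $\Sigma\ne0$.
As $T$ is real, $\Sigma_{11}=\Sigma_{22}>0$.

The range of $(zI-X)T$ lies in the span of $\bar v$. So $u^*H_*u=0$ whenever
$u^*\bar v=0$. Since $H_*\succeq0$, it is a nonnegative multiple of
$\bar v\bar v^*$. The multiple is positive, because a vector $u$ with $u^*v=0$
and $u^*\bar v=1$ gives $u^*H_*u=2\kappa\Sigma_{22}>0$.
Lemma~\ref{lem:lower}, with $\F=\C$ and $\mathcal H=H(\cK)$, gives $d\ge2n-2$.

\emph{The bound $d\ge2n-4$ for odd $n$ and nonvertical $\Omega$.} Delete the
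last row and column of all triples in $\cK$. The resulting set has size at most
$d$ and satisfies (P2). It satisfies (P1) in order $n-1$, by (P1) for the
matrices $\diag(X,x_0)$. The even case gives $d\ge2(n-1)-2$.
\end{proof}

\section{Special regions and semialgebraic regions}\label{sec:special}

For the nonvertical regions listed in~\cite[Table~1]{AGS}, a parity description
can be written down directly. One can take
$\Gamma=\{(t,x,y):(p,q,y)\in\mathcal L\}$ with the linear forms $p(t,x)$ and
$q(t,x)$ of Table~\ref{tab}. Regions that open to the right are obtained by
$x\mapsto-x$. The cone of Proposition~\ref{prop:even} becomes
\[
\big(p(T,-R),\ q(T,-R),\ J\big)\in\mathcal D_n ,
\]
which amounts to four LMIs of order $2n-2$. For an intersection of regions, one
imposes the conditions of all of them.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|c|c|}
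\hline
Region&Inequality for $x+iy$&$p(t,x)$&$q(t,x)$\\ \hline
Conic sector&$|y|<b(a-x)$&$b(at-x)$&$b(at-x)$\\ \hline
Ellipse or disk&$(x-c)^2/a^2+y^2/b^2<1$&$b(t-(x-ct)/a)$&$b(t+(x-ct)/a)$\\ \hline
Parabolic region&$y^2<b(a-x)$&$bt$&$at-x$\\ \hline
Hyperbolic region&$x<0,\ x^2/a^2-y^2/b^2>1$&$b(-x/a-t)$&$b(-x/a+t)$\\ \hline
Horizontal strip&$|y|<b$&$bt$&$bt$\\ \hline
\end{tabular}
\caption{Parity descriptions with $m=1$. Here $b>0$, and $a>0$ where it is a
denominator.}\label{tab}
\end{table}

These regions have order $s=2$, so for them Theorem~\ref{thm:main} mainly shows
that the order $2n$ in~\cite{AGS} is close to the limit. The reduction is large
for regions of high order whose defining LMI is not block diagonal.

With slightly larger LMIs, we can also treat regions that have no LMI
description at all. We use Scheiderer's theorem that every closed convex
semialgebraic subset of $\R^2$ has size at most two~\cite[Theorem~0.1]{Sch}.

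\begin{theorem}\label{thm:semi}
Let $n\ge2$, and let $\Omega\ne\emptyset,\C$ be open, convex, semialgebraic and
symmetric about the real axis. There is a DH characterization $\cK$ of size at
most $4\lfloor n/2\rfloor$ such that $\mathcal S^a_\Omega$ is the set of pairs
\eqref{eq:form} with $(T,J,R)\in\cK$. No DH characterization for $\Omega$, in
the sense of Definition~\ref{def:char}, has size less than $d(\Omega,n)$.
\end{theorem}

\begin{proof}
Let $\Gamma$ be the closure of $\{t(1,x,y):t>0,\ x+iy\in\Omega\}$. It satisfies
\eqref{eq:cone} with $\Omega_u=\emptyset$. Section~\ref{sec:char},
Proposition~\ref{prop:odd} and the proof of Theorem~\ref{thm:main}(b) make no
use of an LMI for $\Omega$. So it suffices to find, for even $n$, a convex cone
of size at most $2n$ between $\Kmin$ and $\Kmax$.

There are linear pencils $L_j$ of real symmetric matrices of order at most two
such that $\Gamma=\{c:L_j(c,\xi)\succeq0\text{ for some $\xi$ and all $j$}\}$.
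This is clear if $\Gamma$ contains a line, since it is then polyhedral.
Otherwise $\Gamma$ has a compact planar base $\{c\in\Gamma:\ell(c)=1\}$. Apply
Scheiderer's theorem to the base, homogenize with $\ell(c)$, and add
$\ell(c)\ge0$. A solution with $\ell(c)=0$ gives a recession direction of the
base, so it has $c=0$.

Let $\cG$ be the set of triples for which there are real symmetric matrices $Y$
and $\Xi=(\Xi_k)$ with
\[
Y+iJ\succeq0,\qquad L_j(T,-R,Y,\Xi)\succeq0\quad\text{for all }j,
\]
where the pencils are evaluated with Kronecker products. These conditions are
equivalent to real LMIs of order at most $2n$. Let $P\in\cG$ and
$\omega_u(P)=(t,x,y)$. Compression with $I\otimes u$ gives
$(t,x,u^*Yu)\in\Gamma$, and $Y\pm iJ\succeq0$ gives $|y|\le u^*Yu$. Hence
$\omega_u(P)\in\Gamma$. Conversely, let $c=(t,x,y)\in\Gamma$ and $H\succeq0$,
and let $\xi$ be auxiliary variables for $(t,x,|y|)$. Then $Y=|y|\Re H$ and
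$\Xi_k=\xi_k\Re H$ show that $[c,H]\in\cG$, since $Y+iJ$ equals $|y|H$ or
$|y|\bar H$.
\end{proof}

\section{An exact DH form of the nearest $\Omega$-admissible pair problem}
\label{sec:nearest}

Outside the scope of Theorem~\ref{thm:AGS}, the DH formulation in~\cite{AGS} is
used as an approximation of \eqref{eq:P}. We now obtain an exact one.

\begin{corollary}
Let $\Omega\neq\emptyset,\C$ be an LMI region, and let $\cK$ be the set
constructed for Theorem~\ref{thm:main}(a). The value of \eqref{eq:P} is
\begin{equation}\label{eq:near}
\inf_{(T,J,R)\in\cK,\ \ Q^\top Z=0}\
\|A-(J-R)Q-Z\|_F^2+\mu\|E-TQ\|_F^2 .
\end{equation}
Setting $Z=0$ leaves this value unchanged for all $(E,A)$ if and only if
$\Omega\cap\R$ is unbounded.
\end{corollary}

\begin{proof}
With the constraint that $Q+Z$ be invertible, the first claim is
Theorem~\ref{thm:main}(a). This constraint does not affect the infimum. Indeed,
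let $Q^\top Z=0$, let $G=Q+Z$, and let $\Pi$ be the orthogonal projector onto
the range of $Q$. Then $Q=\Pi G$ and $Z=(I-\Pi)G$, and $G$ can be replaced by a
nearby invertible matrix. Likewise, when $Z=0$ we may assume that $Q$ is
invertible.

Let $\Omega\cap\R$ be unbounded. In the Weierstrass form of an admissible pair,
replace $\diag(I_r,0)$ by $\diag(I_r,x^{-1}I)$, where $x\in\Omega\cap\R$ and
$|x|\to\infty$. This approximates the pair by admissible pairs with invertible
$E$, for which $Z=0$.

Let $\Omega\cap\R$ be bounded. Then $\Omega_u=\emptyset$, because
$\Omega+\Omega_u\subseteq\Omega$ and a nonempty $\Omega_u$ contains a real ray.
Since $\omega_u(P)\in\inte\Gamma$ on $\cK$ for $u\ne0$, all triples in $\cK$
have $T\succ0$. So $Z=0$ and $Q$ invertible yield only admissible pairs with
invertible first matrix. The admissible pair
$(\diag(I_{n-1},0),\diag(x_0I_{n-1},1))$ is not a limit of such pairs. A nearby
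real pair with invertible first matrix has exactly one eigenvalue of large
modulus, which is therefore real and lies outside $\Omega$.
\end{proof}

Problem \eqref{eq:near} is convex in each of the blocks $(T,J,R)$, $Q$ and $Z$
when the other two are fixed, and it does not require the rank of $\tilde E$ to
be prescribed.

\section{Conclusion}

We have characterized the real $\Omega$-admissible pairs in DH form for every
LMI region other than $\emptyset$ and $\C$, with one additional term when $E$
is singular and $\Omega_u$ is empty. The LMIs have order at most $d(\Omega,n)$,
which is less than $2n$ and independent of the order of the region. Among
characterizations whose Rayleigh quotients lie in $\overline\Omega$, this order
is optimal for every region and every $n\ge2$. We do not know whether the lower
bound holds without that condition. We have also not minimized the number of
LMIs or run numerical experiments, so the effect on computing times remains to
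be studied.

\end{document}
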